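# The Mixing Threshold of Orbital Markov Chains on Bipartite Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Niepert proved that the orbital insert/delete chain for independent sets mixes rapidly when $\lambda((2\rho-1)\Delta-1)\le1$, where $\rho$ measures a local lack of symmetry. We strengthen this theorem in two ways. First, on arbitrary graphs, we replace its hypothesis by a weaker spectral one. Second, and mainly, we determine the asymptotic worst-case mixing threshold on $\Delta$-regular bipartite graphs with second singular value at most $\sigma$ and an automorphism exchanging the sides. It is $(1+o(1))\ln(\Delta/\sigma)/\sigma$ as $\Delta/\sigma\to\infty$. Below this value the chain mixes in polynomial time from every initial state, including at the phase transition. Just above it, mixing can take exponential time. On near-Ramanujan graphs this extends the known range from about $e/\Delta$ to about $\ln\Delta/(4\sqrt\Delta)$.

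## 1 Introduction

An orbital Markov chain follows each step of a given chain by a random symmetry of the target distribution. Niepert [1] introduced these chains and analyzed the one derived from the insert/delete chain for independent sets. His path coupling argument gains from symmetry when two competing insertions lead to the same orbit.

One expects the largest gain elsewhere, namely when the distribution splits into phases that a symmetry exchanges. Bipartite expanders are the standard example. Yet on these graphs Niepert's condition reduces to $\lambda\le1/(\Delta-1)$. Later work on the ordinary chain reaches the tree uniqueness threshold $\lambda_c(\Delta)\sim e/\Delta$, where the phases first appear. Known results beyond that point use other algorithms or special initial states.

We show that one side-exchanging automorphism gives rapid mixing through the phase transition and far beyond it, and we find the point at which this guarantee ends. The main task is to prove that there is no metastable state other than the two phases, using only the spectrum of the graph.

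## 2 Background and Related Work

We first define the chain and recall how its spectrum controls mixing. We then review earlier results.

### 2.1 Independent Sets and Orbits

Let $G=(V,E)$ have $n$ vertices and maximum degree $\Delta$. For $\lambda>0$ let $\pi(X)\propto\lambda^{|X|}$ on the set $\mathcal I(G)$ of independent sets. Write $V_X$ for the set of $v\notin X$ such that $X+v=X\cup\{v\}$ is independent.

The *insert/delete chain* $P$, or Glauber dynamics, picks a uniform vertex and resamples its membership according to $\pi$. For a group $\mathfrak G\le\mathrm{Aut}(G)$, the *orbital insert/delete chain* takes a step of $P$ and then applies a uniform element of $\mathfrak G$.

For $v\in V_X$, consider the fraction of neighbors $w\in V_X$ of $v$ for which $X+w$ is not in the orbit of $X+v$. Path coupling needs a bound for every pair $(X,v)$, so we let $\rho$ be the largest such fraction. Niepert's theorem gives rapid mixing if $\rho\le1/2$ or $\lambda((2\rho-1)\Delta-1)\le1$.

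### 2.2 Finite Markov Chains

For a distribution $\nu$ on $\mathcal I(G)$ put
$$\mathcal D_\nu(f)=\mathbf E_\nu\sum_{v\in X}(f(X)-f(X-v))^2 .$$
The Dirichlet form of $P$ is
$$\mathcal E(f)=\frac1n\sum_v\mathbf E\,\mathrm{Var}(f\mid X\setminus\{v\})=\frac{\mathcal D_\pi(f)}{(1+\lambda)n}.$$
The operator $P$ is positive semidefinite and commutes with averaging over $\mathfrak G$. Hence the spectral gap $\gamma$ of the orbital chain is the minimum of $\mathcal E(f)/\mathrm{Var}(f)$ over nonconstant $\mathfrak G$-invariant $f$. Its worst-case total variation mixing time satisfies [2, Chapter 12]
$$\tau(\varepsilon)\le\Big\lceil\frac1\gamma\ln\frac1{\varepsilon\pi_{\min}}\Big\rceil,\qquad \tau(1/4)\ge(\gamma^{-1}-1)\ln2. \tag{1}$$

### 2.3 Symmetry and Sampling beyond Uniqueness

The ordinary chain mixes rapidly for $\lambda\le\lambda_c(\Delta)$ [3, 4, 5], and slowly above it on random regular bipartite graphs [6]. Chen, Chen, Chen, Yin and Zhang [7] proved rapid mixing for $\lambda(|\lambda_{\min}|-1)<1$, where $\lambda_{\min}$ is the least adjacency eigenvalue. Göbel et al. [8] reproved this by the Bochner method of [9]. On regular bipartite graphs, however, $\lambda_{\min}=-\Delta$.

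Following Kocurek, Oveis Gharan and Tjowasi [10], Narang and Perkins [11] gave a sampler for bipartite spectral expanders when $\lambda\le(1-\xi)/\sigma$. It anneals auxiliary tilted measures. They also gave a polymer algorithm for $\lambda\gtrsim\sigma^2\ln\Delta/\Delta^2$, in the regime where this quantity is small. Galanis and Štefankovič [12] proved convergence within a phase on random regular bipartite graphs for each fixed $\lambda>\lambda_c$, starting from a fully occupied side.

Choi and Wang [13] prove general comparison results for group averaging. Rapid mixing modulo symmetry is known for the Curie–Weiss model [14], and a subexponential bound is known for the Ising model on random regular graphs [15]. Bandeira, Chen and Rödder [16] reduce the gap of an orbital chain to a symmetric Poincaré inequality for a noisy observable. They apply this to mean-field models and $\mathbb Z_2$ synchronization.

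For $\lambda=O(1/\Delta)$ we use the reduction of [16] and the tilted measures of [11]. The new part in that range is the Poincaré inequality for the observable. Larger $\lambda$ needs a different argument.

## 3 Symmetries in Arbitrary Graphs

Call a nonzero $\phi\in\mathbb R^{V_X}$ *admissible* if $\phi_v=\phi_w$ whenever $X+v$ and $X+w$ lie in the same orbit. Let
$$\theta=\max_{X}\ \max_{\phi\text{ admissible}}\ \frac{-2\sum_{\{v,w\}\in E(G[V_X])}\phi_v\phi_w}{\sum_v\phi_v^2}.$$
The following theorem contains the conditions of both [1] and [7]. It is proved in Appendix A.

**Theorem 3.1.** *If $\lambda(\theta-1)\le1$, then $\gamma^{-1}\le e(1+\lambda)n(n+1)$. Moreover, $\theta\le\max\{0,2\rho-1\}\Delta$ and $\theta\le|\lambda_{\min}|$.*

**Example 3.2.** Let $G$ be a large connected $\Delta$-regular bipartite graph and let $X$ be a single vertex. Automorphisms preserve the bipartition, so a set within one side is never in the orbit of a set meeting both. Thus $\rho=1$. The vector that is $1$ on one side and $-1$ on the other is admissible, so $\theta=\Delta-o(1)$. Both local criteria therefore stop near $1/(\Delta-1)$, whatever the group.

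## 4 Mixing Time on Bipartite Expanders

A *$(\Delta,\sigma)$-expander* is a $\Delta$-regular bipartite graph whose biadjacency matrix has second singular value at most $\sigma$. A *swap* is an automorphism exchanging the two sides. Our main result is proved in Appendix B.

**Theorem 4.1.** *For every $\xi\in(0,1)$ there is $R_0$ with the following property. Let $G$ be a $(\Delta,\sigma)$-expander with $\Delta/\sigma\ge R_0$, and let $\mathfrak G\le\mathrm{Aut}(G)$ contain a swap. For all*
$$0<\lambda\le(1-\xi)\frac{\ln(\Delta/\sigma)}{\sigma}$$
*the orbital insert/delete chain satisfies $\tau(\varepsilon)\le Cn^3(n+\ln\varepsilon^{-1})$, where $C$ depends only on $\Delta,\sigma,\xi$.*

The bound is uniform in $\lambda$, so $\lambda$ may approach the critical point at any rate as $n$ grows. The ordinary chain is exponentially slow in this range once $\lambda\Delta$ exceeds a constant depending on $\xi$ (Remark B.4).

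**Corollary 4.2.** *Fix $\xi>0$ and a sufficiently large $\Delta$. With high probability over a random $\Delta$-regular graph, the orbital chain on its bipartite double cover mixes rapidly for all $\lambda\le(1-\xi)\ln\Delta/(4\sqrt\Delta)$. The group of order two exchanging the copies suffices.*

Indeed, Friedman's theorem [17] permits $\sigma=2\sqrt\Delta$. The same range holds for bipartite Ramanujan Cayley graphs with their translation groups.

The range in Theorem 4.1 is optimal, including its leading constant, even when the full automorphism group is used. Appendix C proves the following.

**Theorem 4.3.** *For every $\xi\in(0,1)$ there is $R_0$ with the following property. Let $\sigma\ge2\sqrt\Delta$ be an integer dividing $\Delta$, with $\Delta/\sigma\ge R_0$, and let $\lambda=(1+\xi)\ln(\Delta/\sigma)/\sigma$. There are $c>0$ and arbitrarily large $(\Delta,\sigma)$-expanders with a swap on which $\tau(1/4)\ge e^{cn}$ for every $\mathfrak G\le\mathrm{Aut}(G)$.*

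The proof of Theorem 4.1 has two parts. When $\lambda\Delta$ is large, a covariance inequality forces the chain out of all balanced configurations. It then enters one of the two phases, where it forgets its initial state. When $\lambda\Delta$ is bounded, we show that the smoothed imbalance between the sides has, up to bounded factors, at most two modes. This requires control of four derivatives of a free energy. We obtain it from an approximation scheme that converges much faster than its derivatives grow.

## 5 Discussion

Below $\ln(\Delta/\sigma)/\sigma$, the choice of a side is the only obstacle to rapid mixing on a symmetric bipartite expander. Above it, the spectrum permits a third metastable state, supported on a large balanced independent set, which no automorphism maps to either phase.

The threshold is a worst-case statement about the class, and particular expanders may mix rapidly for larger $\lambda$. We have not optimized $R_0$, the exponent of $n$, or the dependence of $C$ on the degree.

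## A Proof of Theorem 3.1

Let $\nu$ be a positive distribution on $\mathcal I(G)$. Put $r_v(X)=\nu(X+v)/\nu(X)$ for $v\in V_X$, and $r_v(X)=0$ otherwise. Write $D_vf(X)=f(X+v)-f(X)$ and
$$Lf(X)=\sum_{v\in V_X}r_v(X)D_vf(X)+\sum_{v\in X}(f(X-v)-f(X)).$$
Detailed balance gives $-\mathbf E_\nu[gLf]=\mathbf E_\nu\sum_vr_vD_vf\,D_vg$, which equals $\mathcal D_\nu(f)$ when $g=f$. We include a proof of the Bochner inequality of [8, 9].

**Lemma A.1.**
$$\mathbf E_\nu(Lf)^2\ge\mathcal D_\nu(f)+\mathbf E_\nu\sum_{u,v\in V_X}r_v(X)\big(r_u(X)-r_u(X+v)\big)D_uf\,D_vf .$$

*Proof.* Let $L^v$ be the analogous generator for the measure $X\mapsto\nu(X)r_v(X)=\nu(X+v)$ on $\{X:v\in V_X\}$. Expanding, and using $D_uD_v=D_vD_u$, gives
$$-D_vLf=-L^vD_vf+D_vf+\sum_{u\in V_X}(r_u(X)-r_u(X+v))D_uf.$$
Multiply by $r_vD_vf$, sum over $v$ and take expectations. The left side becomes $\mathbf E_\nu(Lf)^2$. The first term on the right becomes a sum of Dirichlet forms, which is nonnegative. ∎

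For $\nu=\pi$, the coefficient of $D_uf\,D_vf$ is $\lambda^2$ when $u=v$ or $u\sim v$, and zero otherwise. If $f$ is invariant, then $(D_vf(X))_v$ is admissible or zero. Hence $\mathbf E(Lf)^2\ge(1-\lambda(\theta-1))\mathcal D_\pi(f)$. Applying this to the invariant eigenfunctions of $L$ gives
$$(1-\lambda(\theta-1))\mathrm{Var}_\pi f\le\mathcal D_\pi(f)$$
for all invariant $f$.

Use this at $\lambda'=\lambda n/(n+1)$, where the factor on the left is at least $1/(n+1)$. The density of $\pi_\lambda$ with respect to $\pi_{\lambda'}$ varies by a factor of at most $e$. Thus $\mathrm{Var}_\pi f\le e(n+1)\mathcal D_\pi(f)$, which is the bound on $\gamma$.

Eigenvalue interlacing gives $\theta\le|\lambda_{\min}|$. Finally, $-2\phi_v\phi_w$ equals $-(\phi_v^2+\phi_w^2)$ when $X+v$ and $X+w$ share an orbit, and is at most $\phi_v^2+\phi_w^2$ otherwise. Summing over edges gives $\theta\le\max\{0,2\rho-1\}\Delta$. ∎

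## B Proof of Theorem 4.1

### B.1 Conventions

Let the sides be $V_1,V_2$, each of size $N=n/2$, and let $M$ be the biadjacency matrix. Put
$$R=\Delta/\sigma,\qquad\kappa=\Delta/N,\qquad p=\lambda/(1+\lambda),\qquad\Lambda=p\Delta .$$
With $J$ the all-ones matrix, the expansion hypothesis reads
$$\|M-\kappa J\|\le\sigma. \tag{2}$$

For $\lambda\le1/\Delta$, path coupling [18] gives mixing time at most $\lceil(\Delta+1)n\ln(n/\varepsilon)\rceil$ for $P$. Averaging over $\mathfrak G$ cannot increase it. So assume $\lambda\ge1/\Delta$. Then $\pi_{\min}\ge e^{-O(n)}$, and by (1) it suffices to prove $\mathrm{Var}f=O(n^3)\mathcal E(f)$ for functions invariant under one fixed swap. We call such functions *even*.

We choose $\Lambda_0$ large in terms of $\xi$, and then $R_0$ large in terms of $\Lambda_0$. We may assume that $N$ is large in terms of $\Delta,\sigma,\xi$, since finitely many graphs affect only the constant. The bound $N\Delta=\|M\|_F^2\le\Delta^2+N\sigma^2$ then gives $\sigma^2\ge\Delta/2$. Consequently $\sigma\ge R/2$, $\Delta\ge R$, and $\lambda\le2\ln R/R\le\xi/2$.

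The constants $c>0$ and those in $O(\cdot)$ may depend on $\Delta,\sigma,\xi$, and $o(1)$ refers to $N\to\infty$. We write *w.o.p.* for "with probability at least $1-e^{-cN}$".

Write $A=X\cap V_1$ and $B=X\cap V_2$. For a subset $S$ of one side, let $\Gamma(S)$ be its neighborhood and let $F(S)$ be the rest of the opposite side. If the elements of $S$ are chosen independently, then $|S|/N$ and $|F(S)|/N$ are w.o.p. within any fixed distance of their means, by the bounded differences inequality.

Given $B$, the set $A$ contains each vertex of $F(B)$ independently with probability $p$, and symmetrically. The Efron–Stein inequality and the monotonicity of expected conditional variance give
$$\mathcal E(f)\le\mathbf E\,\mathrm{Var}(f\mid A)+\mathbf E\,\mathrm{Var}(f\mid B)\le n\,\mathcal E(f). \tag{3}$$

The states of the *scan chain* $S_0,S_1,\dots$ are subsets of one side, with the side recorded. It obtains $S_{t+1}$ by keeping each vertex of $F(S_t)$ independently with probability $p$. Its kernel $T$ is reversible for the average $\bar\pi$ of the laws of $A$ and $B$.

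### B.2 The Case $\Lambda\ge\Lambda_0$

Put $\mu=p\sigma=\Lambda/R$. Then $\mu\le(1-\xi)\ln\Lambda$. This is clear if $\mu\le1$, and otherwise it follows from $\Lambda\ge R$.

Let $\ell=1000$ and $\delta=1/(4\ell)$. Call $S$ *sparse* if $\kappa|S|\le\delta$, which implies $|\Gamma(S)|\le\delta N$. Put $x(S)=\kappa p|F(S)|$, so that $\mathbf E\,\kappa|S_1|=x(S_0)$.

For a subset $U$ of one side, let $[U]$ be the set of vertices with at least $\Delta/2$ neighbors in $U$. If $|U|\le N/4$, then (2) gives $|[U]|(\Delta/4)^2\le\sigma^2|U|$. Equivalently,
$$p\,|[U]|\le\eta|U|/\Delta,\qquad\eta=16\mu^2/\Lambda\le\Lambda^{-1/2}. \tag{4}$$

**Lemma B.1.** *Each of the following holds w.o.p.*

1. *If $x(S_0)\le\delta/2$, then $S_1$ is sparse.*
2. *If $S_0$ is sparse, then $x(S_1)\le\delta/2$.*
3. *If $x(S_0)<\mu+2$, then $x(S_2)\le\delta/2$.*

*Proof.* Part 1 is concentration. Let $d_u$ be the number of neighbors of $u$ in $F(S_0)$, so that $\mathbf E\,x(S_1)=\frac\Lambda N\sum_u(1-p)^{d_u}$. If $S_0$ is sparse, then $d_u>\Delta/2$ outside $[\Gamma(S_0)]$. By (4), $\mathbf E\,x(S_1)\le\Lambda e^{-\Lambda/2}+\eta\delta\le\delta/4$, which proves part 2.

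In general, the numbers $pd_u$ have average $x=x(S_0)$, and by (2) their variance is at most $\mu^2x/\Lambda$. The inequalities of Jensen and Chebyshev yield
$$\Lambda e^{-(1+\lambda)x}\le\mathbf E\,x(S_1)\le\Lambda e^{-x/2}+4\mu^2/x .$$
If $x<\mu+2$, the lower bound is at least $e^{-3}\Lambda^{\xi/2}$, so $x(S_1)\ge\Lambda^{\xi/3}$ w.o.p. At the next step the upper bound is then at most $\delta/4$. ∎

**Lemma B.2.** *From any state, the scan chain w.o.p. leaves $\mathcal U=\{S:x(S)\ge\mu+2\}$ within $O(N^2)$ steps.*

*Proof.* Let $1-g$ be the norm of $1_{\mathcal U}T1_{\mathcal U}$ on $L^2(\bar\pi)$. It is attained at a nonnegative unit eigenfunction $\phi$ supported on $\mathcal U$. For $X\sim\pi$ put $\alpha=\phi(A)$ and $\beta=\phi(B)$. Then
$$\mathbf E(\alpha^2+\beta^2)=2,\qquad\mathbf E\,\alpha\beta=1-g,\qquad\mathbf E(\alpha-\beta)^2=2g.$$

Let $I=|A|-p|F(B)|$ and $I'=|B|-p|F(A)|$. Let $Q$ be the number of edges between $F(A)$ and $F(B)$. We have $\mathbf E[I^2\mid B]\le p|F(B)|$ and $\mathbf E[I'^2\mid A]\le p|F(A)|$. For $u\in F(B)$ and any function $\psi$,
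$$\mathbf E[(1_{u\in A}-p)\psi(A)\mid B]=p\,\mathbf E[\psi(A\cup\{u\})-\psi(A)\mid B].$$
Adding $u$ to $A$ increases $I'$ by $p|\Gamma(u)\cap F(A)|$. Hence $\mathbf E[II'\mid B]=p^2\mathbf E[Q\mid B]$, and
$$\begin{aligned}\mathbf E[\beta^2p^2Q]&=\mathbf E[\beta I\cdot\alpha I']+\mathbf E[\beta I(\beta-\alpha)I']\\&\le\tfrac p2\,\mathbf E\big[\beta^2|F(B)|+\alpha^2|F(A)|\big]+2N^{3/2}\sqrt g ,\end{aligned}$$
where we used $|I'|\le N$. Replacing $\alpha^2$ and $\beta^2$ by $\alpha\beta$ costs $O(N\sqrt g)$. Therefore
$$\mathbf E\Big[\alpha\beta\Big(p^2Q-\tfrac p2|F(A)|-\tfrac p2|F(B)|\Big)\Big]\le O(N^{3/2}\sqrt g). \tag{5}$$

If $\alpha\beta>0$, then $x=x(A)$ and $y=x(B)$ are both at least $\mu+2$. By (2),
$$\kappa p^2Q\ge xy-\mu\sqrt{xy}\ge\max(x,y)\,(\min(x,y)-\mu)\ge2\max(x,y).$$
So the left side of (5) is at least $2(1-g)/\kappa$, which forces $g\ge c/N$. The probability of staying in $\mathcal U$ for $t$ steps from $S$ is at most $(1-g)^t\bar\pi(S)^{-1/2}$, and $\bar\pi(S)\ge e^{-O(N)}$. ∎

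The next proof combines a backward exploration, as in [19], with a covering argument in the spirit of graph containers [20].

**Lemma B.3.** *Start one scan chain at a sparse set and another at the empty subset of the same side. Their laws after $2N$ steps are at total variation distance $o(1)$.*

*Proof.* Say the sparse set is $B_0\subseteq V_2$. For $1\le t\le N$ take independent $p$-random sets $\mathcal A_t\subseteq V_1$ and $\mathcal B_t\subseteq V_2$, and put
$$A_t=\mathcal A_t\setminus\Gamma(B_{t-1}),\qquad B_t=\mathcal B_t\setminus\Gamma(A_t).$$
Define $B'_t$ in the same way from $B'_0=\emptyset$. By induction, $B'_t\subseteq B_t$. By Lemma B.1 all $B_t$ are sparse w.o.p., and we work on this event.

Suppose $v\in B_N\setminus B'_N$. Put $W_N=\{v\}$ and $W_{t-1}=B_{t-1}\cap\Gamma(\mathcal A_t\cap\Gamma(W_t))$. Since $W_t\subseteq B_t$,
$$\mathcal A_t\cap\Gamma(W_t)\subseteq\Gamma(W_{t-1})\qquad(2\le t\le N). \tag{6}$$
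By (6), $W_{t-1}\subseteq B'_{t-1}$ implies $W_t\subseteq B'_t$. So no $W_t$ is empty, and $W=\{(w,t):1\le t\le N,\ w\in W_t\}$ has size $k\ge N$. We show that each value of $k$ has probability $O(n^22^{-k})$, which proves the lemma.

Take further independent $p$-random sets $\mathcal A'_t\subseteq V_1$. Call a site $(u,t)$ *present* if $u\in\mathcal A_t\cup\mathcal A'_t\cup\mathcal B_t$. Join $(u,t)$ to $(w,t')$ if $u\sim w$ and $|t-t'|\le\ell$. This graph has degree at most $3\ell\Delta$, so it has at most $nN(3e\ell\Delta)^j$ connected sets of size $j$. Thus
$$\sum_{Y\text{ connected},\ |Y|\le j}\Pr(Y\text{ is present})\le n^2\Lambda^{2j}. \tag{7}$$
Each site of $W$ with $t<N$ is joined to a site of $W$ at time $t+1$ by a present path of length two. Let
$$d=\sum_{t\ge2}|\Gamma(W_t)\setminus\Gamma(W_{t-1})|.$$

*Case 1: $d\ge\Delta k/\ell$.* The set $W$ is the $V_2$-part of a present connected set $Y$ of size at most $2k$. By (6), $d$ sites determined by $Y$ are missing from the sets $\mathcal A_t$. Here $Y$ can be chosen using only $\mathcal A_t$ and $\mathcal B_t$, so these $d$ sites lie outside $Y$. By (7), this case has probability at most $n^2\Lambda^{4k}e^{-\Lambda k/\ell}\le n^22^{-k}$.

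*Case 2: $d<\Delta k/\ell$.* Choose a residue $t_0$ modulo $\ell$ with $\sum_{t\equiv t_0}|W_t|\le k/\ell$. Cut time into blocks starting at $1$ and at each $t\equiv t_0$. Let $U_j$ be the union of the sets $\Gamma(W_t)$ over block $j$. Sparseness gives $|U_j|\le N/4$ and $|W_1|\le k/\ell$. Hence $\sum_j|U_j|\le3\Delta k/\ell$.

In each block, repeatedly select a site of $W$ whose vertex has more than $\Delta/2$ neighbors not covered by the neighborhoods of earlier selections in that block. Call the selected sites *anchors*. There are at most $6k/\ell$ of them. Let $U'_j\subseteq U_j$ be the set covered by the anchors of block $j$. By maximality and (4),
$$W\subseteq\mathcal C:=\bigcup_j\,[U'_j]\times(\text{block }j),\qquad p|\mathcal C|\le3\eta k .$$

Condition on all $\mathcal A_t$ and $\mathcal B_t$. For $(w,t)\in W$ in block $j$, the set $\mathcal A'_t$ meets $\Gamma(w)\cap U'_j$ with probability at least $1-e^{-\Lambda/2}\ge1/2$. By Harris's inequality, this happens for all sites of $W$ with probability at least $2^{-k}$.

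In that event every site of $W$ is within two present steps of an anchor. The anchors are then connected to one another through present paths of length at most six. So they lie in a present connected set $Y$ with $|Y|\le36k/\ell$, and $\mathcal C\setminus Y$ contains at least $k/2$ present sites.

The residue $t_0$ and the subset of $Y$ formed by the anchors determine $\mathcal C$. For fixed choices with $p|\mathcal C|\le3\eta k$, the last event is independent of the presence of $Y$ and has probability at most $(6e\eta)^{k/2}$. So Case 2 has probability at most
$$2^k\cdot\ell2^k\cdot n^2\Lambda^{72k/\ell}\,(6e\Lambda^{-1/2})^{k/2}\le n^22^{-k},$$
since $72/\ell<1/4$ and $\Lambda_0$ is large. ∎

We can now finish this case. By Lemmas B.1 and B.2 there is $t=O(N^2)$ such that, from any state, w.o.p. one of $S_t,S_{t+1}$ is sparse.

Let $\psi$ be an even, mean-zero eigenfunction of $T$ with eigenvalue $r\ge0$ and $\max\psi-\min\psi=1$. The number $a=T^{2N}\psi(\emptyset)$ is the same for both sides, and $|a|\le1$. By Lemma B.3, $T^{2N}\psi=a+o(1)$ on all sparse sets, and so $T^{2N+1}\psi=ra+o(1)$ there.

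Condition on $S_t$ if it is sparse, and on $S_{t+1}$ otherwise. This shows that every value of $T^{t+1+2N}\psi$ is within $o(1)$ of the interval between $ra$ and $a$. Thus $r^{t+1+2N}\le1-r+o(1)$, and $1-r\ge c/N^2$.

Let $\Pi f=\frac12(\mathbf E[f\mid A]+\mathbf E[f\mid B])$. If $f$ is an even, mean-zero eigenfunction of $\Pi$ with eigenvalue $(1+r)/2\ge1/2$, then its two conditional expectations form an even, mean-zero eigenfunction of $T$ with eigenvalue $r$. Hence $\langle f,(1-\Pi)f\rangle\ge cN^{-2}\mathrm{Var}f$ for all even $f$. By (3), $\mathrm{Var}f=O(n^3)\mathcal E(f)$.

**Remark B.4.** The nonempty set $\{X:B\text{ sparse},\ x(A)\le\delta/2\}$ is disjoint from its image under the swap, so it has mass at most $1/2$. By Lemma B.1, resampling either side stays in it w.o.p. Applying (3) to its indicator shows that the ordinary chain has gap at most $e^{-cN}$.

### B.3 The Case $\Lambda<\Lambda_0$

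Now $1\le\lambda\Delta\le\Lambda_1:=2\Lambda_0$. In this subsection $C$ denotes constants that depend **only on $\Lambda_1$**. Put $H=7\Lambda_1$ and $K=8\Lambda_1e^H$.

Let $m=|A|-|B|$, and let $h$ be $\kappa m$ plus an independent centered Gaussian of variance $\kappa$. The law of $X$ given $h$, and the density of $h$, are
$$\nu_h(X)=\frac{\lambda^{|X|}e^{hm-\kappa m^2/2}}{Z(h)},\qquad q(h)\propto e^{-h^2/(2\kappa)}Z(h).$$
The swap maps $\nu_h$ to $\nu_{-h}$, and $q$ is even. The next lemma is a version of [11, Lemma 3.1].

**Lemma B.5.** *For all $h$ and $f$, $\mathrm{Var}_{\nu_h}f\le2\mathcal D_{\nu_h}(f)$.*

*Proof.* The nonzero rates on the two sides are $\lambda e^{\pm(h-\kappa m)-\kappa/2}$, with geometric mean at most $\lambda$. The last sum in Lemma A.1 is a quadratic form in $(r_vD_vf)_v$. Its diagonal blocks are $(1-e^{-\kappa})J+e^{-\kappa}\mathrm{Id}\succeq0$. Its off-diagonal block is a submatrix of $e^\kappa M-(e^\kappa-1)J$, whose norm is at most $e^\kappa\sigma+N\kappa^2\le2\sigma$.

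The expectation of the sum is therefore at least $-2\lambda\sigma\mathcal D_{\nu_h}(f)$, and $2\lambda\sigma\le2\Lambda_1/R\le1/2$. Apply Lemma A.1 to eigenfunctions. ∎

Deleting a vertex of $A$ multiplies the $\nu_h$-weight by $\lambda^{-1}e^{\kappa m-h-\kappa/2}$, and each set arises from at most $N$ deletions. Hence
$$\mathbf E_{\nu_h}\big[\kappa|A|e^{\kappa m-h}\big]\le2\Lambda_1. \tag{8}$$
Since $|A|\ge m_+$, Jensen's inequality for $y\mapsto y_+e^y$ gives $\kappa\mathbf E_{\nu_h}m\le h-1$ for $h\ge H$. Therefore
$$(\ln q)'(h)=\mathbf E_{\nu_h}m-h/\kappa\le-1\qquad(h\ge H). \tag{9}$$
It remains to understand $q$ on $[-H,H]$.

Call a subset $S$ of one side *regular* if $\kappa|S|\le K$ and
$$\big||F(S)|/N-e^{-\kappa|S|}\big|\le R^{-1/2}. \tag{10}$$

**Lemma B.6.** *If $S$ has independent inclusion probabilities $\beta_v$ with $\|\beta\|_2^2\le CN/\Delta^2$, then (10) holds w.o.p. Moreover, for $|h|\le H$, both $A$ and $B$ are regular with $\nu_h$-probability at least $1/3$.*

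*Proof.* Put $z_u=\sum_{v\sim u}\beta_v$ and $y=\kappa\sum_v\beta_v$. By (2), the average of $|z_u-y|$ is at most $C/R$. Also $|\Pr(u\in F(S))-e^{-z_u}|\le\sum_{v\sim u}\beta_v^2$, which has average at most $C/\Delta$. Concentration gives the first claim.

By (8) and its mirror image, $\kappa\max(|A|,|B|)>K$ has probability at most $4\Lambda_1e^H/K=1/2$. Condition on a set $B$ with $\kappa|B|\le K$, and write $F=F(B)$. The law of $A\subseteq F$ is proportional to $(\lambda e^{h+\kappa|B|})^{|A|}e^{-\kappa|A|^2/2}$. So $|A|$ is stochastically dominated by $\mathrm{Bin}(|F|,C/\Delta)$.

It follows that $|A|^2\le C|F|N/\Delta^2$ w.o.p. This is trivial if $|F|\le N/\Delta^2$, and is a Chernoff bound otherwise. Given its size $a$, the set $A$ is an $(a/|F|)$-random subset of $F$ conditioned on an event of probability at least $1/(N+1)$. By the first claim it satisfies (10) w.o.p. The same argument applies to $B$. ∎

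For $s$ in the square $\mathcal Q=[-H-2,\ H+\ln\Lambda_1+1]^2$, let $\omega_s$ be the distribution with weights
$$\Delta^{-|X|}\exp\big(s_1|A|+s_2|B|+\kappa|A||B|\big)$$
on independent sets for which both $A$ and $B$ are regular. Write the total weight as $e^{\Xi(s)/\kappa}$.

**Lemma B.7.** *There is $\Phi\in C^4(\mathcal Q)$ with $|\Xi-\Phi|\le\kappa$ such that all derivatives of $\Phi(s)-e^{s_1}-e^{s_2}$ of orders one to four are at most $CR^{-1/4}$ in absolute value.*

*Proof.* Fix a smooth function $\chi$ with $0\le\chi'\le1$ that equals $y$ for $y\le K+1$ and is constant for $y\ge K+2$. Let $T_s$ be the modified scan chain that keeps each vertex of $F(S)\subseteq V_i$ with probability $p_i(\kappa|S|)$, where
$$p_i(y)=\frac{e^{s_i+\chi(y)}}{\Delta+e^{s_i+\chi(y)}}.$$
For $y\ge0$ we have $1/(C\Delta)\le p_i\le C/\Delta\le1/2$, and the derivatives of $p_i$ in $(y,s)$ up to order eight are at most $C/\Delta$ in absolute value.

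By Lemma B.6, the successor of any state satisfies (10) w.o.p. If $S$ satisfies (10), its successor $S'\subseteq V_i$ has
$$\mathbf E\,\kappa|S'|\le e^{s_i}+CR^{-1/2}\le K-1,$$
so $S'$ is regular w.o.p. If $S$ is regular, this mean is within $CR^{-1/2}$ of $e^{s_i}$.

Fix $i$. Let $f(S)=\kappa|S|$ and $u_t(s)=T_s^{2t}f(\emptyset)$, with $\emptyset\subseteq V_i$. The preceding facts give
$$|u_2(s)-e^{s_i}|\le CR^{-1/2}. \tag{11}$$

*Step 1: fast convergence.* Put $|\nabla g|^2(S)=\sum_v(g(S\cup\{v\})-g(S))^2$, summing over the side of $S$. Fix a state $S$, say in $V_2$. Let $b=p_1(\kappa|S|)$ and $b'=p_1(\kappa|S|+\kappa)$. Adding $v\notin S$ changes the inclusion probability of $u\in F(S)$ by $d_{uv}=b'-b-b'M_{uv}$. By (2),
$$\|d\|\le N|b'-b-\kappa b'|+b'\sigma\le C.$$
For regular $S$ we have $|b'-b-\kappa b(1-b)|\le C\kappa^2/\Delta$, and the bound improves to $\|d\|\le C/R$. In all cases the positive semidefinite matrix $\Sigma=d^{\mathsf T}d/(b(1-b))$ has diagonal entries at most $C$.

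Let $L_v$ be the density of $T_s(S+v,\cdot)$ with respect to $T_s(S,\cdot)$. Independence gives
$$\mathrm{Cov}(L_v,L_w)=\sum_{\emptyset\ne U\subseteq F(S)}\ \prod_{u\in U}\frac{d_{uv}d_{uw}}{b(1-b)}.$$
Allowing repeated elements in $U$ adds positive semidefinite terms. So this matrix is at most $\sum_{k\ge1}\Sigma^{\circ k}/k!$ in the semidefinite order, where $\circ k$ denotes the entrywise power. Schur's inequality $\|\Sigma^{\circ k}\|\le(\max_v\Sigma_{vv})^{k-1}\|\Sigma\|$ bounds its norm by $C\|\Sigma\|$.

By Efron–Stein, the variance of $g$ under $T_s(S,\cdot)$ is at most $b\,T_s|\nabla g|^2(S)$. Therefore
$$|\nabla T_sg|^2(S)=\sum_v\mathrm{Cov}(g,L_v)^2\le C\|d\|^2\,T_s|\nabla g|^2(S).$$
From any state the chain is w.o.p. regular after two steps. Hence $\sup|\nabla T_s^3g|\le(C/R)\sup|\nabla g|$. Since $|\nabla f|\le\kappa\sqrt N$, we obtain $\sup|\nabla T_s^tf|\le C\kappa\sqrt N R^{-t/6}$ for $t\ge3$.

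For a product measure with probabilities $\beta_u\le1/2$, differentiating along $r\beta$, $0\le r\le1$, gives $|\mathbf Eg-g(\emptyset)|\le2\|\beta\|_2\sup|\nabla g|$. Apply this to $T_s(S,\cdot)$, for which $\|\beta\|_2\le C\sqrt N/\Delta$, with $g=T_s^{2t-1}f$. For $t\ge2$ it follows that
$$\max_{S,S'\subseteq V_i}|T_s^{2t}f(S)-T_s^{2t}f(S')|\le CR^{-t/4},\qquad|u_{t+1}-u_t|\le CR^{-t/4}. \tag{12}$$

*Step 2: slow growth of derivatives.* Let $\delta_vg(S)=g(S\cup\{v\})-g(S\setminus\{v\})$. For a function $g(S;s)$ on one side, define
$$\|g\|_*=\max_{1\le j+|\alpha|\le8}\Delta^{-j}\sum_{v_1,\dots,v_j\text{ distinct}}\ \sup_{S,s}|\partial_s^\alpha\delta_{v_1}\cdots\delta_{v_j}g| .$$
Then $\|f\|_*=1$. We claim that $\|T_sg\|_*\le C\|g\|_*$.

Denote multilinear extensions by hats. We have $T_sg(S)=\hat g(\beta(S;s);s)$, where $\beta_u$ is the probability that the successor contains $u$. It is the product of $1[u\in F(S)]$ and one of $p_1(\kappa|S|),p_2(\kappa|S|)$. The product rule for differences gives
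$$\Big|\partial_s^\alpha\Big(\prod_{v\in I}\delta_v\Big)\beta_u\Big|\le\frac C\Delta\prod_{v\in I}(\kappa+1_{u\sim v})\qquad(|I|+|\alpha|\le8). \tag{13}$$

A mixed difference of $T_sg$ is an average of the corresponding mixed derivative of $\hat g(\hat\beta(\cdot\,;s);s)$. By the chain rule, that derivative is a sum of at most $C$ expressions
$$\sum_{u_1,\dots,u_k}\big(\partial_s^{\alpha_0}\partial_{u_1}\cdots\partial_{u_k}\hat g\big)\prod_{l=1}^k\partial_s^{\alpha_l}\partial_{I_l}\hat\beta_{u_l}.$$
Here the sets $I_l$, possibly empty, partition $\{v_1,\dots,v_j\}$, and $1\le k+|\alpha_0|\le8$. Derivatives of a multilinear extension vanish if a variable repeats, and otherwise are averages of the corresponding differences.

Insert (13) and sum over each $v$, using $\Delta^{-1}\sum_v(\kappa+1_{u\sim v})=2$. What remains is at most
$$C\Delta^{-k}\sum_{u_1,\dots,u_k\text{ distinct}}\sup|\partial_s^{\alpha_0}\delta_{u_1}\cdots\delta_{u_k}g|\le C\|g\|_*.$$
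This proves the claim, and so $\|u_t\|_{C^8(\mathcal Q)}\le C^t$.

*Step 3: interpolation.* The Landau–Kolmogorov inequality on a square states that $\|u\|_{C^4}\le C\|u\|_{C^0}^{1/2}\|u\|_{C^8}^{1/2}$. With (11) and (12), it shows that $u_t$ converges in $C^4$ to a function $u^{(i)}$ satisfying
$$\|u^{(i)}-e^{s_i}\|_{C^4}\le CR^{-1/4}+\sum_{t\ge2}C^tR^{-t/8}\le CR^{-1/4}.$$

Under $\omega_s$, the law of one side given the other is a step of $T_s$ conditioned on regularity, an event that holds w.o.p. So $2N$ steps of $T_s$ move the $V_i$-marginal of $\omega_s$ by at most $2Ne^{-cN}$ in total variation. By (12),
$$\partial_i\Xi(s)=\mathbf E_{\omega_s}\kappa|X\cap V_i|=u^{(i)}(s)+O(e^{-cN}).$$
Now take $\Phi(s)=\Xi(0)+\int_0^{s_1}u^{(1)}(r,0)\,dr+\int_0^{s_2}u^{(2)}(s_1,r)\,dr$. ∎

**Lemma B.8.** *There is $h_*\in[0,H]$ such that $q(h)\le Cq(r)$ whenever $h\in[0,H]$ and $r$ lies between $h_*$ and $h$.*

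*Proof.* Let $l=\ln(\lambda\Delta)\in[0,\ln\Lambda_1]$, and let $w(t)$ solve $w+\ln w=t$. For $|h|\le H$ consider the equation
$$s+\nabla\Phi(s)=(l+h,\ l-h).$$
With $e^{s_1}+e^{s_2}$ in place of $\Phi$, the solution has $e^{s_1}=x_0:=w(l+h)$ and $e^{s_2}=y_0:=w(l-h)$. It lies at distance at least $1$ from the boundary of $\mathcal Q$. By Lemma B.7 and the implicit function theorem, the actual equation has a nearby solution $s(h)$. Moreover, $(x,y):=\nabla\Phi(s(h))$ tends to $(x_0,y_0)$ in $C^3[-H,H]$ as $R\to\infty$, uniformly in $l$ and $G$.

Completing the square in the weights gives
$$Z(h)\,\nu_h(A,B\text{ regular})=e^{(\Xi(s)+(x^2+y^2)/2)/\kappa}\ \mathbf E_{\omega_s}e^{-(\zeta_1^2+\zeta_2^2)/2},$$
where $\zeta_1=(\kappa|A|-x)/\sqrt\kappa$ and $\zeta_2=(\kappa|B|-y)/\sqrt\kappa$. By Lemma B.7 and Taylor's theorem,
$$\ln\mathbf E_{\omega_s}e^{\pm\zeta_i}=\kappa^{-1}\big(\Xi(s\pm\sqrt\kappa\,e_i)-\Xi(s)\mp\sqrt\kappa\,\partial_i\Phi(s)\big)\le C.$$
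Thus $\mathbf E\zeta_i^2\le C$, and by Jensen's inequality the expectation in the preceding identity lies in $[e^{-C},1]$. Together with Lemma B.6, this shows that on $[-H,H]$ the density $q$ is within a factor $C$ of a constant multiple of $e^{\Psi/\kappa}$, where
$$\Psi(h)=\Phi(s(h))+\tfrac12(x^2+y^2-h^2),\qquad\Psi'(h)=x-y-h.$$

Since $q$ is even, we may replace $\Psi$ by its even part. Its derivative $g$ is then odd and $C^3$-close to $g_0=x_0-y_0-h$. From $w'=w/(1+w)$ we get
$$g_0'=\frac{x_0y_0-1}{(1+x_0)(1+y_0)},\qquad(\ln x_0y_0)'=\frac1{1+x_0}-\frac1{1+y_0}<0\quad(h>0).$$
So $g_0''<0$ at every positive zero of $g_0'$. If $g_0'(0)=0$, then $w(l)=1$, and $w'''=w(1-2w)/(1+w)^5$ gives $g_0'''(0)=-1/16$.

Hence the continuous function $g_0''(h)/h=\int_0^1g_0'''(rh)\,dr$ is negative at all zeros of $g_0'$ in the compact range $(l,h)\in[0,\ln\Lambda_1]\times[0,H]$. The same integral formula holds for $g$, because $g$ is odd. For large $R_0$ it follows that $g''<0$ at every zero of $g'$ in $(0,H]$.

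So $g'$ changes sign at most once on $(0,H]$, and only from positive to negative. As $g(0)=0$, the same is true of $g$. Thus $\Psi$ is unimodal on $[0,H]$, and we take $h_*$ to be its maximizer. ∎

Let $f$ be even and put $k(h)=\mathbf E_{\nu_h}f$, a bounded even function. By Lemma B.8 and (9), for every $r\ge0$ the $q$-mass of the part of $[0,\infty)$ that $r$ separates from $h_*$ is at most $Cq(r)$. Integration by parts gives
$$\int_0^\infty(k-k(h_*))^2q\le C\int_0^\infty|k-k(h_*)|\,|k'|\,q .$$
By Cauchy–Schwarz, $\mathrm{Var}_qk\le C\,\mathbf E_qk'^2$.

Now $k'=\mathrm{Cov}_{\nu_h}(f,m)$, and $\mathrm{Var}_{\nu_h}m\le2n$ by Lemma B.5. The law of total variance, Lemma B.5 and the linearity of $\mathcal D_\nu$ in $\nu$ yield
$$\mathrm{Var}_\pi f\le(1+Cn)\,\mathbf E_q\mathrm{Var}_{\nu_h}f\le Cn\,\mathcal D_\pi(f)=O(n^2)\,\mathcal E(f).$$
This completes the proof of Theorem 4.1. ∎

## C Proof of Theorem 4.3

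We keep the notation of Appendix B.1. Here $\Delta=R\sigma$ and $\sigma\ge4R$. For large $R_0$ we have $\lambda\le1/10$, and $\mu=p\sigma$ satisfies $(1+\xi/2)\ln R\le\mu\le2\ln R$. Put $\zeta=\xi/10$.

**The graph.** Take classes $C_0,\dots,C_R$ of size $k\to\infty$, and join each pair of classes by $\sigma$ independent uniform perfect matchings. This is a random lift of a $\Delta$-regular multigraph with eigenvalues $\Delta$ and $-\sigma$. It is simple with probability bounded away from zero.

By Bordenave and Collins [21], with probability $1-o(1)$ all new eigenvalues of such a lift have absolute value at most $2\sqrt{\Delta-1}+o(1)$, which is less than $\sigma$. When both events hold, the bipartite double cover $G$ is a $(\Delta,\sigma)$-expander with a swap and $N=(R+1)k$. We write $C_0$ for either copy of that class.

Let $j=\lceil\zeta k/(8\mu)\rceil$. With probability $1-o(1)$ the following also holds:

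(∗) For every $D\subseteq C_0$ with $|D|\le\zeta k$, fewer than $j$ vertices have at least $2\zeta\sigma$ neighbors in $D$.

Indeed, the number of edges between $D$ and a fixed $j$-set outside $C_0$ is a sum of independent hypergeometric variables, with mean at most $\zeta\sigma j$. It reaches $2\zeta\sigma j$ with probability at most $e^{-\zeta\sigma j/3}$. There are at most $2^k(eRk/j)^j\le e^{C_\xi j\ln R}$ pairs of sets, where $C_\xi$ depends only on $\xi$. Since $\sigma\ge4R$, a union bound proves (∗). Fix a graph with all these properties.

**The bottleneck.** Call a subset $S$ of one side *trapped* if
$$|C_0\setminus F(S)|\le\zeta k\qquad\text{and}\qquad|F(S)\setminus C_0|\le\zeta k/(2\mu).$$
Let $S'$ be the successor of a trapped set in the scan chain. The two copies of $C_0$ have no edges between them, and every other vertex has $\sigma$ neighbors in $C_0$. Hence
$$\mathbf E|C_0\setminus F(S')|\le\sigma\,\mathbf E|S'\setminus C_0|\le\zeta k/2.$$
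By (∗) with $D=C_0\setminus F(S)$,
$$\mathbf E|F(S')\setminus C_0|\le j+Rk\,e^{-(1-2\zeta)\mu}\le j+kR^{-\xi/5}\le\zeta k/(4\mu).$$
By the bounded differences inequality, $S'$ is trapped w.o.p.

Let $\mathcal T$ consist of all $\mathfrak G$-images of independent sets for which $A$ and $B$ are both trapped. It is invariant, and it contains the union of the two copies of $C_0$. Since $G$ is connected, automorphisms preserve its bipartition. So from every state of $\mathcal T$, resampling either side stays in $\mathcal T$ w.o.p. By (3),
$$\mathcal E(1_{\mathcal T})\le e^{-cN}\pi(\mathcal T).$$

On $\mathcal T$ we have $|F(A)|,|F(B)|\le2k$. The Chernoff bound, applied to each side given the other, gives $\pi(\mathcal T)\le\pi(|X|\le6pk)+o(1)$. The partition function is at least $(1+\lambda)^N$, so
$$\pi(|X|\le6pk)\le4^{6pk}\frac{(1+\lambda/4)^{2N}}{(1+\lambda)^N}\le e^{9\lambda k-0.4\lambda N}=o(1).$$
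Therefore $\mathrm{Var}(1_{\mathcal T})\ge\pi(\mathcal T)/2$ and $\gamma\le2e^{-cN}$. The theorem follows from (1). ∎
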